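\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{A Note on Worst-Case Convergence Rates in Identified Spatial-Temporal Lattice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\section*{Abstract}
\end{center}

Consider a Gaussian spatial-temporal autoregression with $n$ sites, $m$ time points and $q$ weight matrices whose entries are of order $1/h_n$. Zhang and Zheng (2012) obtain the rate $\{h_n/(nm)\}^{1/2}$ for the spatial coefficients when the information is nonsingular, and consistency under identification alone. We show how far the second result can be from the first. For every $q\ge2$ we construct stable, identified models with asymmetric row-standardized weights and zero temporal coefficient in which neither the maximum likelihood estimate nor any valid confidence set improves on the rate $\{h_n/(nm)\}^{1/2^{q}}$ under infill or hybrid asymptotics, or $(nm)^{-1/2^{q+1}}$ under increasing domain asymptotics. When the information loses one rank, these rates are exactly the worst possible among stable, identified models with local row-standardized weights that approach their limit fast enough. A weaker upper bound covers greater losses of rank. We also determine how temporal dependence restores the square-root rate in these examples.

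\noindent
{\it Keywords:} Autoregressive models; identification; infill asymptotics; \L ojasiewicz exponent; lower bounds; singular information

\section{Introduction}

A simultaneous autoregressive (SAR) model for lattice data often has several weight matrices, one for each order of neighbors. Zhang and Zheng (2012) studied such a model over space and time. Their Theorem 1 derives consistency of the maximum likelihood estimate (MLE) from an identification condition. Their Theorem 2 gives a square-root rate, but assumes in addition that the limiting information is positive definite. For one weight matrix they remark that identification already ensures this. In this paper we ask what rate identification ensures for $q$ weight matrices.

For spatial data, Lee (2004) showed that growing neighborhoods can reduce the effective sample size from $n$ to $n/h_n$, and Zheng and Zhu (2012) related this to infill and hybrid asymptotics. Gupta and Robinson (2018) proved asymptotic normality with many weight matrices. Martellosio (2022) studied identification with one weight matrix, and Hayes and Levin (2024) gave minimax lower bounds for identified linear-in-means models with growing neighborhoods. A separate literature treats identified models with singular information (Sargan, 1983). For $N$ independent observations and a loss of one rank, Rotnitzky et al.\ (2000) obtained rates $N^{-1/(2\kappa)}$, where $\kappa$ is an order of vanishing of the likelihood derivatives. How large $\kappa$ can be depends on the class of models. It is at most $4$ in the skew-symmetric families of Hallin and Ley (2014). The analogous order for finite mixtures is linear in the number of surplus components (Heinrich and Kahn, 2018). We know of no corresponding result for SAR models.

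Here we show that the order can be exponential in $q$. Under the conditions of Section 4, for $q\ge2$ and a loss of one rank, its largest value is exactly $2^{q-1}$ under infill or hybrid asymptotics and $2^q$ under increasing domain asymptotics. The algebraic tools are known. We use B\'ezout's inequality, a theorem of Gwo\'zdziewicz (1999), the repeated-squaring system in Koll\'ar (1999, Example 1), and the classical linearization of quadratic forms by anticommuting matrices. The main new step is to realize systems of quadratic equations by nonnegative, row-standardized weights with zero diagonals, using so few parameters that B\'ezout's bound is attained.

Sections 2 and 3 set out the model and its likelihood. The results are stated in Section 4, and Section 5 describes the examples. Section 6 discusses their scope. The proofs are in Appendices A--C.

\section{Spatial-Temporal Linear Model}

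Let $Y_t\in\R^n$ be the responses at time $t=1,\ldots,m$. The separable model of Zhang and Zheng (2012) is
\begin{equation}
Y_t=X_t\beta+\epsilon_t,\qquad S(\theta)\epsilon_t=\alpha\epsilon_{t-1}+\nu_t,\qquad \epsilon_0=0,
\label{model}
\end{equation}
where $S(\theta)=I_n-W(\theta)$, $W(\theta)=\sum_{k=1}^q\theta_kW_k$, and the $\nu_t$ are independent $N(0,\sigma^2I_n)$. The weight matrices $W_k$ are known and depend on $n$. The unknown parameter is $\eta=(\beta,\theta,\alpha,\sigma^2)\in\R^p\times\Theta\times A\times(0,\infty)$, with $\Theta$ and $A$ compact. Stacking over time gives
\[
Y\sim N(X\beta,\Omega^{-1}),\qquad \Omega=\sigma^{-2}L'L,\qquad L=I_m\otimes S(\theta)-\alpha J_m\otimes I_n,
\]
where $J_m$ has ones on the first subdiagonal and zeros elsewhere. A subscript $0$ marks true values, and $s=\sum_k\theta_k$.

The weights are of order $1/h_n$, with $h_n\ge1$. We consider three frameworks.
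\begin{itemize}
\item Increasing domain asymptotics: $h_n$ is bounded.
\item Infill asymptotics: $h_n$ is of order $n$.
\item Hybrid asymptotics: $h_n\to\infty$ and $h_n/n\to0$.
\end{itemize}
Throughout, $p$ and $q$ are fixed, $n\to\infty$ along a sequence of lattices, $m\ge2$ is fixed or tends to infinity, and
\[
\delta=\{h_n/(nm)\}^{1/2}\to0 .
\]
The Euclidean, Frobenius and maximum column sum norms are written $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The letters $c,C$ denote positive constants that are free of $n$ and $m$ but may depend on $q$. The relation $\asymp$ means equality up to such constants.

\section{Maximum Likelihood Estimation}

Apart from a constant, the log-likelihood is
\[
\ell(\eta)=\tfrac12\log\det\Omega-\tfrac12(Y-X\beta)'\Omega(Y-X\beta).
\]
Let $\ell(\theta)$ be its maximum over $(\beta,\alpha,\sigma^2)$, and let $\hat\theta$ be any maximizer of $\ell(\theta)$ on $\Theta$. For $\lambda\ge0$, the likelihood ratio region is
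\[
\mathcal R_\lambda=\{\theta\in\Theta:\ \ell(\theta)\ge\ell(\hat\theta)-\lambda\}.
\]
We write $\K(\eta_0,\eta)=E_{\eta_0}\{\ell(\eta_0)-\ell(\eta)\}$ for the Kullback--Leibler divergence.

When $\alpha=0$, the law of the errors determines $S(\theta)'S(\theta)$ up to a scalar, and nothing more about $\theta$. We therefore compare two values of $\theta$ by
\begin{equation}
G_n(\theta,\tilde\theta)=\frac{h_n}{n}\min_{\gamma\in\R}\big\|S(\theta)'S(\theta)-\gamma S(\tilde\theta)'S(\tilde\theta)\big\|_F^2 .
\label{Gn}
\end{equation}

\section{Asymptotic Properties}

We use the following conditions.
\begin{itemize}
\item[(B.1)] Each $W_k$ has zero diagonal, entries in $[0,C/h_n]$, unit row sums and bounded column sums. Each of the matrices $W_k$ and $W_j'W_k$ has at most $Cnh_n$ nonzero entries.
\item[(B.2)] For a constant $\rho<1$, we have $\sum_k|\theta_k|\,\|W_k\|_1+|\alpha|\le\rho$ on $\Theta\times A$.
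\item[(B.3)] The design matrix $X$ has rank $p$.
\item[(B.4)] The point $\theta_0$ is interior to $\Theta$. On $\Theta$, the function $G_n(\cdot,\theta_0)$ converges to a function $G$ that vanishes only at $\theta_0$, and $G\le C\{G_n(\cdot,\theta_0)+\delta^2\}$.
\end{itemize}

Condition (B.1) describes local row-standardized weights. Its last part holds when neighbors lie within a fixed distance on a regular lattice with cells of volume $1/h_n$. Condition (B.2) keeps the process away from unit and explosive roots. Under (B.1)--(B.3), Lemma 1 in Appendix A gives
\begin{equation}
\delta^2\min_{\beta,\alpha,\sigma^2}\K(\eta_0,\eta)\asymp G_n(\theta,\theta_0)+\alpha_0^2\,\frac{h_n}{n}\|W(\theta-\theta_0)\|_F^2 .
\label{profile}
\end{equation}
Thus the positivity in (B.4) says that $\theta_0$ is identified in the limit even if $\alpha_0=0$. The final inequality in (B.4) requires the limit to be approached fast enough, a matter on which a limiting condition is silent. We call the nullity of the Hessian of $G$ at $\theta_0$ the \emph{deficiency}. By (\ref{profile}), it is the loss of rank of the limiting information for $\theta$ at $\alpha_0=0$.

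Our examples also satisfy conditions (A.1)--(A.6) of Zhang and Zheng (2012). The first four require zero diagonals, entries $O(1/h_n)$, bounded absolute row and column sums of $W_k$ and $S(\theta)^{-1}$, and an interior true value. Condition (A.5) requires bounded covariates and a nonsingular limit of $X'L'LX/(nm)$. We take (A.6) in the form used in their consistency proof: $\delta^2\min_{\beta,\sigma^2}\K(\eta_0,\eta)$ stays away from zero for each $(\theta,\alpha)\ne(\theta_0,\alpha_0)$.

For $\kappa\ge1$, put
\[
\psi_\kappa=\min\{\delta^{1/\kappa},\ \delta/|\alpha_0|\},
\]
so that $\psi_\kappa=\delta^{1/\kappa}$ when $\alpha_0=0$.

\begin{Thm}
Assume (B.1)--(B.4). Let $d=q$ if $h_n$ is bounded, and $d=q-1$ if $h_n\to\infty$. Let $\kappa=2^d$ if the deficiency is at most one or $d\le2$, and let $\kappa=(3^d+1)/2$ otherwise. Then, for each fixed $\lambda\ge0$ and uniformly in $\alpha_0\in A$,
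\[
|\hat\theta-\theta_0|\le\sup_{\theta\in\mathcal R_\lambda}|\theta-\theta_0|=O_p(\psi_\kappa).
\]
\end{Thm}

By Lemma 1, the asymptotic coverage of $\mathcal R_\lambda$ exceeds any given level below one, uniformly in the parameter, once $\lambda$ is large. So Theorem 1 also bounds the size of a valid confidence set.

The next theorem shows that admissible weights place almost no restriction on the quadratic equations through which $\theta$ is identified.

\begin{Thm}
Let $f_1,\ldots,f_J$ be quadratic forms on $\R^q$ such that some linear combination of $s^2,f_1,\ldots,f_J$ is positive definite. Let $\Theta=\{\sum_k|\theta_k|\le1/2\}$ and $A=[-1/4,1/4]$. In each of the three frameworks there are doubly stochastic weights satisfying (B.1) and (B.2) for which $G_n$ converges and, uniformly in $\theta,\tilde\theta\in\Theta$,
\[
G_n(\theta,\tilde\theta)\asymp(s-\tilde s)^2+\sum_{j=1}^J\{f_j(\theta)-f_j(\tilde\theta)\}^2 .
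\]
\end{Thm}

Our main result is the following lower bound.

\begin{Thm}
Consider any one of these cases:
\begin{itemize}
\item[(a)] $q\ge2$ and $\kappa=2^{q-1}$, in any of the three frameworks;
\item[(b)] $q\ge2$ and $\kappa=2^{q}$, under increasing domain asymptotics;
\item[(c)] $q\ge4$ is even and $\kappa=2^{q/2-1}$, in any of the three frameworks.
\end{itemize}
Let $A=[-1/4,1/4]$ and assume (B.3). There are doubly stochastic weights, a point $\theta_0$ and a closed ball $\Theta$ centered at $\theta_0$ such that (B.1), (B.2) and (B.4) hold with deficiency one. Conditions (A.1)--(A.6) also hold if $X=\one$ and $|\alpha_0|<1/4$. In case (c), the $W_k$ are row-standardized binary matrices with disjoint supports. These models have the following properties.
\begin{itemize}
\item[(i)] For each $\zeta\in(0,1)$ there is $c>0$ such that, for all large $n$ and all $\alpha_0\in A$, some parameter $\eta_1$ has spatial coefficients at distance at least $c\psi_\kappa$ from $\theta_0$, while $P_{\eta_1}$ is within total variation distance $\zeta$ of $P_{\eta_0}$. Any confidence set for $\theta$ with coverage at least $1-\zeta$ at every parameter then has diameter at least $c\psi_\kappa$ with $P_{\eta_0}$-probability at least $1-3\zeta$.
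\item[(ii)] If $\alpha_0=0$, then $\liminf P_{\eta_0}\big(|\hat\theta-\theta_0|\ge\delta^{1/\kappa}\big)>0$.
\item[(iii)] There is a compact set $\Theta_+\subset\Theta$ with nonempty interior on which every $\theta$ is identified and the minimax rate is $\delta^{1/\kappa}$. That is, the MLE restricted to $\Theta_+$ has error $O_p(\delta^{1/\kappa})$ uniformly on $\Theta_+\times A$, and for large $n$ every estimator has error at least $c\delta^{1/\kappa}$ with probability at least $1/4$ at some parameter with $(\theta,\alpha)\in\Theta_+\times A$.
\end{itemize}
\end{Thm}

Theorems 1 and 3 have the following consequences under (B.1)--(B.4).
\begin{itemize}
\item For deficiency one and $q\ge2$, the worst rate is exactly $\{h_n/(nm)\}^{1/2^q}$ when $h_n\to\infty$, and $(nm)^{-1/2^{q+1}}$ when $h_n$ is bounded. With $q=4$ under infill it is $m^{-1/16}$, so halving the error takes $2^{16}$ times as many time points.
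\item The exponential dependence on $q$ persists when the neighbors of each site are partitioned into $q$ orders, with equal weights within each order.
\item Any fixed $\alpha_0\ne0$ restores the rate $\delta$. In the examples, the best confidence sets have diameter of order $\psi_\kappa$ for every $\alpha_0$. Temporal dependence therefore starts to help when $|\alpha_0|$ passes the order $\delta^{1-1/\kappa}$.
\end{itemize}

\section{Examples}

All the examples have the same layout. The lattice has $b$ districts of $n_1$ cells each, with $n_1$ fixed, and every cell is divided into $r$ sites. Let $V_1,\ldots,V_q$ be fixed doubly stochastic $n_1\times n_1$ matrices with zero diagonals. With $M_r=r^{-1}\one\one'$ of order $r$, set
\begin{equation}
W_k=I_b\otimes V_k\otimes M_r,\qquad n=bn_1r,\qquad h_n=r .
\label{layout}
\end{equation}
Letting only $b$, only $r$, or both tend to infinity gives increasing domain, infill or hybrid asymptotics. Condition (B.1) holds. So does (B.2), with $\rho=3/4$, when $\sum_k|\theta_k|\le1/2$ and $|\alpha|\le1/4$.

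We say that the weights \emph{carry a chain of length $l$} at $\theta_0$ if the following holds. Near $\theta_0$ there are smooth coordinates $(a,x)\in\R^{q-l}\times\R^l$ vanishing at $\theta_0$, and smooth positive functions $\omega_j$ of $(a,x_l)$, such that $G_n(\theta,\tilde\theta)\asymp|T(\theta)-T(\tilde\theta)|^2$ with
\begin{equation}
T=\big(a,\ \omega_1(x_1^2-x_2),\ \ldots,\ \omega_{l-1}(x_{l-1}^2-x_l),\ \omega_lx_l^2\big).
\label{chain}
\end{equation}
The data determine $T$ to within $\delta$, and recovering $x_1$ from $T$ takes $l$ successive square roots.

For case (a), put $u_j=\theta_j-\theta_q$, so that $u_q=0$, and take $\theta_0=(4q)^{-1}\one$. Apply Theorem 2 to
\[
f_j=u_j^2-su_{j+1},\qquad j=1,\ldots,q-1 .
\]
This is allowed because $qs^2+\sum_jf_j$ is positive definite. With $a=s-1/4$ and $x_j=u_j/s$, we have $f_j=s^2(x_j^2-x_{j+1})$. Hence the weights carry a chain of length $q-1$. Appendix C gives chains of lengths $q$ and $q/2-1$ for cases (b) and (c).

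In the same way, any system $F=0$ of quadratic equations in $q-2$ unknowns with $F(0)=0$ occurs in a lattice model. Use the forms $s^2F(u_1/s,\ldots,u_{q-2}/s)$ together with $|u|^2-su_{q-1}$. Near $\theta_0$, the last form serves only to determine $u_{q-1}$.

\section{Conclusions and Discussion}

Under identification alone, the consistency theorem of Zhang and Zheng (2012) cannot be strengthened to a rate better than the $2^q$-th root of $h_n/(nm)$, even for stable models with row-standardized weights. For deficiency one and $q\ge2$, we have found the exact worst case under (B.1)--(B.4) in each framework.

The gain from $\alpha_0\ne0$ is special to the separable model. In the non-separable model, $\alpha I_n$ in (\ref{model}) is replaced by $\alpha I_n+W(\theta^1)$. At $\theta^1=-\alpha\theta$ this reads $S(\theta)(\epsilon_t-\alpha\epsilon_{t-1})=\nu_t$. For fixed $\alpha$, an invertible filter thus reduces this submodel to (\ref{model}) with zero temporal coefficient. The bound in Theorem 3(i) then holds with $\delta^{1/\kappa}$ for every $\alpha_0$.

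Our examples use specially designed asymmetric weights, and we do not claim that such rates are typical. Two gaps remain in our bounds. When the deficiency exceeds one and $d\ge3$, we prove only $\kappa\le(3^d+1)/2$. By Section 5, sharpening this is a question about general real quadratic systems, of the kind discussed by Koll\'ar (1999). For binary weights with disjoint supports, we show that the worst order is exponential in $q$ but do not determine its base.

\section*{Appendix A: Proof of Theorem 1}

By (B.1), $\|W_k\|_1\ge1$, the spectral norm of $W_k$ is at most $\|W_k\|_1$, and $\|W_k\|_F^2\le Cn/h_n$. By (B.2), the singular values of $S=S(\theta)$ and $L$ lie in $[1-\rho,1+\rho]$. The minimizer in $G_n(\theta,\theta_0)$ is
\[
\gamma_n=\operatorname{tr}(S'SS_0'S_0)/\|S_0'S_0\|_F^2\in[c,C].
\]
The Cauchy--Schwarz inequality gives
\begin{equation}
n(\gamma_n-1)^2\le C\|S'S-S_0'S_0\|_F^2\le C\|W(\theta-\theta_0)\|_F^2 .
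\label{gamma}
\end{equation}
Put $\mathcal D(\theta)=\delta^{-2}G_n(\theta,\theta_0)+m\alpha_0^2\|W(\theta-\theta_0)\|_F^2$.

\begin{Lem}
Assume (B.1)--(B.3). In (a)--(c), let $\beta=\beta_0$ and let the variances range over a fixed compact subset of $(0,\infty)$. Uniformly in $(\theta_0,\alpha_0)\in\Theta\times A$:
\begin{itemize}
\item[(a)] $\K(\eta_0,\eta)\asymp\K(\eta,\eta_0)\asymp\|\Omega-\Omega_0\|_F^2$;
\item[(b)] $\K(\eta_0,\eta)\ge c\,\mathcal D(\theta)$;
\item[(c)] $\K(\eta_0,\eta)\le C\mathcal D(\theta)$ for $\eta=(\beta_0,\theta,\alpha_0,\gamma_n\sigma_0^2)$;
\item[(d)] $\sup_{\theta\in\mathcal R_\lambda}\mathcal D(\theta)=O_p(1)$ and $\ell(\hat\theta)-\ell(\theta_0)=O_p(1)$.
\end{itemize}
\end{Lem}

\begin{proof}
(a) We have $2\K(\eta_0,\eta)=\sum_i(\mu_i-1-\log\mu_i)$, where the $\mu_i$ are the eigenvalues of $\Omega_0^{-1/2}\Omega\Omega_0^{-1/2}$. They lie in a fixed compact subset of $(0,\infty)$, on which $\mu-1-\log\mu\asymp(\mu-1)^2$. The same argument applies with the two parameters interchanged.

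(b) Given the past, $\epsilon_t$ is Gaussian with precision $\Lambda=\sigma^{-2}S'S$. Apply the chain rule for $\K$ and drop the nonnegative terms coming from the conditional means. As in (a),
\begin{equation}
\K(\eta_0,\eta)\ge cm\|\Lambda-\Lambda_0\|_F^2\ge c\,\delta^{-2}G_n(\theta,\theta_0).
\label{K1}
\end{equation}
Let $\phi=\alpha/\sigma^2$. The $m-1$ superdiagonal blocks of $\Omega$ equal $-\phi S$. Since the weights have zero diagonals and $m\ge2$, part (a) gives
\begin{equation}
\K(\eta_0,\eta)\ge cm\{n(\phi-\phi_0)^2+\|W(\phi\theta-\phi_0\theta_0)\|_F^2\}.
\label{K2}
\end{equation}
Now use $\phi_0(\theta-\theta_0)=(\phi\theta-\phi_0\theta_0)-(\phi-\phi_0)\theta$ and $\|W(\theta)\|_F^2\le Cn$.

(c) The matrix $\Omega$ is block tridiagonal. Its diagonal blocks are $\Lambda+\alpha^2\sigma^{-2}I_n$, except for the last, which is $\Lambda$. For the stated $\eta$, we have $m\|\Lambda-\Lambda_0\|_F^2\le C\delta^{-2}G_n(\theta,\theta_0)$. Hence
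\[
\|\Omega-\Omega_0\|_F^2\le C\delta^{-2}G_n(\theta,\theta_0)+Cm\alpha_0^2\{n(\gamma_n-1)^2+\|W(\theta-\theta_0)\|_F^2\},
\]
and (\ref{gamma}) applies.

(d) For given $(\theta,\alpha)$, the maximizing variance is $(nm)^{-1}\min_\beta|L(Y-X\beta)|^2$. It is within constant factors of its value at $(\theta_0,\alpha_0)$, which is distributed as $\sigma_0^2\chi^2_{nm-p}/(nm)$. With probability tending to one, we may therefore restrict $\sigma^2$ to a fixed compact set. We may also take $X'X=I_p$. With $\Delta=\Omega-\Omega_0$ and $\epsilon=Y-X\beta_0$,
\[
\max_\beta\ell(\eta)-\ell(\eta_0)=-\K-\tfrac12\mathcal Z(\Delta)+\tfrac12\epsilon'\Omega X(X'\Omega X)^{-1}X'\Omega\epsilon ,
\]
where $\K$ is evaluated at $\beta=\beta_0$ and $\mathcal Z(\Delta)=\epsilon'\Delta\epsilon-\operatorname{tr}(\Delta\Omega_0^{-1})$.

Every $\Omega$ is a combination, with bounded coefficients, of a bounded number of symmetric matrices $B_i$ that have bounded spectral norms and do not depend on $\eta$. The last term above is therefore at most $U_1=C\sum_i|X'B_i\epsilon|^2$, and $EU_1\le C$. Also $E\mathcal Z(B)^2\le C\|B\|_F^2$ for symmetric $B$. Expanding $\Delta$ in a Frobenius-orthonormal basis of the span of the $B_i$ gives $|\mathcal Z(\Delta)|\le U_2\|\Delta\|_F$ for all $\eta$ at once, with $EU_2^2\le C$. Thus
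\[
\max_\beta\ell(\eta)-\ell(\eta_0)\le-c\|\Delta\|_F^2+U_2\|\Delta\|_F+U_1 .
\]
The maximum of the right side is $O_p(1)$, and the right side is at least $-\lambda$ only if $\|\Delta\|_F^2\le C(U_1+U_2^2+\lambda)$. Since $\ell(\hat\theta)\ge\ell(\theta_0)\ge\ell(\eta_0)$, both claims follow from (a) and (b).
\end{proof}

The minimum of $\K(\eta_0,\eta)$ over $(\beta,\sigma^2)$ is attained at $\beta=\beta_0$ and $\sigma^2=\sigma_0^2\|LL_0^{-1}\|_F^2/(nm)\in[c,C]$. Hence (b) and (c) prove (\ref{profile}).

\begin{Lem}
Let $F:\R^d\to\R^J$ be a polynomial map of degree at most two with an isolated zero at $0$. Then $|F(v)|\ge c|v|^\kappa$ near $0$ with $\kappa=(3^d+1)/2$. If $DF(0)$ has nullity at most one, or if $d\le2$, the same holds with $\kappa=2^d$.
\end{Lem}

\begin{proof}
Gwo\'zdziewicz (1999) proved that a real polynomial $f$ of degree $e$ in $d$ variables with an isolated zero at $0$ satisfies $|f(v)|\ge c|v|^{(e-1)^d+1}$ near $0$. Taking $f=|F|^2$ gives the first claim.

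If the nullity is zero, then $|F(v)|\ge c|v|$. If it is $d$, then $F$ is homogeneous and $|F(v)|\ge c|v|^2$. It remains to treat nullity one. Choose $d-1$ components $w=(w_1,\ldots,w_{d-1})$ of $F$ with independent gradients at $0$, and complete them to analytic coordinates $(w,t)$. As the zero is isolated, some component $f$ of $F$ vanishes to a finite order $k$ along the curve $w=0$. Then $0$ is an isolated complex solution of $w=f=0$, of multiplicity $k$.

B\'ezout's inequality states that the multiplicities of the isolated solutions of $d$ polynomial equations in $\mathbb C^d$ sum to at most the product of the degrees (Fulton, 1984, Chapter 12). So $k\le2^d$. Finally, $|f|\ge c|t|^k-C|w|$ gives $|F|\ge c(|w|+|t|^k)\ge c|v|^k$.
\end{proof}

We now prove the theorem. Let $v=\theta-\theta_0$, and let $z(v)$ list the monomials of degrees one and two in $v$. The matrix $S'S-S_0'S_0$ is linear in $z(v)$, with coefficients of squared Frobenius norm at most $Cn/h_n$. Minimizing over $\gamma$ in (\ref{Gn}) projects it orthogonally to $S_0'S_0$. Thus $G_n(\theta,\theta_0)$ is a positive semidefinite quadratic form in $z(v)$ with bounded coefficients. Passing to a subsequence shows that $G=|F(v)|^2$, where $F$ has degree at most two and $F(0)=0$. The nullity of $DF(0)$ is the deficiency. We claim that
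\begin{equation}
G(\theta)\ge c|\theta-\theta_0|^{2\kappa}\quad\text{on }\Theta .
\label{loj}
\end{equation}
By compactness it suffices to prove this near $\theta_0$. For bounded $h_n$ it is Lemma 2.

Suppose that $h_n\to\infty$. The matrix $\Phi=S'S-\gamma_nS_0'S_0$ has at most $Cnh_n$ nonzero entries, and $S\one=(1-s)\one$. Therefore
\[
|(1-s)^2-\gamma_n(1-s_0)^2|=n^{-1}|\one'\Phi\one|\le C(h_n/n)^{1/2}\|\Phi\|_F=CG_n(\theta,\theta_0)^{1/2}.
\]
By (\ref{gamma}), $\gamma_n\to1$. As $|s|,|s_0|\le\rho$, we obtain $|s-s_0|\le C|F(v)|$. Let $\bar v$ be the projection of $v$ on the hyperplane $\sum_kv_k=0$. Then $|v-\bar v|\le C|F(v)|$, and so $|F(\bar v)|\le C|F(v)|$. The restriction of $F$ to this hyperplane has $q-1$ variables, an isolated zero and no larger nullity. Lemma 2 gives $|\bar v|\le C|F(v)|^{1/\kappa}$, which proves (\ref{loj}).

Lemma 1(d) and (B.4) give $\sup_{\mathcal R_\lambda}G=O_p(\delta^2)$. With (\ref{loj}), this yields the bound $O_p(\delta^{1/\kappa})$.

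For the other bound, the quartic polynomials $G_n(\cdot,\theta_0)$ converge uniformly on a small sphere about $\theta_0$, where $G\ge c$. Also $G_n(\theta,\theta_0)\le C(h_n/n)\|W(v)\|_F^2$. By homogeneity, $m\|W(v)\|_F^2\ge c\,\delta^{-2}|v|^2$ for all $v$ and all large $n$. Lemma 1(d) now yields the bound $O_p(\delta/|\alpha_0|)$. \qed

\section*{Appendix B: Proof of Theorem 2}

For the layout (\ref{layout}), put $V(\theta)=\sum_k\theta_kV_k$ and $H(\theta)=\{I-V(\theta)\}'\{I-V(\theta)\}$. Diagonalizing $M_r$ gives
\begin{equation}
G_n(\theta,\tilde\theta)=\min_\gamma\big\{n_1^{-1}\|H(\theta)-\gamma H(\tilde\theta)\|_F^2+(r-1)(1-\gamma)^2\big\}.
\label{GH}
\end{equation}
This is free of $b$, and is nondecreasing and bounded in $r$. Hence it converges in each framework. For $r\ge2$,
\begin{equation}
G_n(\theta,\tilde\theta)\asymp\|H(\theta)-H(\tilde\theta)\|_F^2 .
\label{GH2}
\end{equation}
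The upper bound follows by taking $\gamma=1$. The lower bound follows from $\|H-\tilde H\|_F\le\|H-\gamma\tilde H\|_F+C|1-\gamma|$.

The Jordan--Wigner matrices
\[
\Sigma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(q-i)},\qquad i=1,\ldots,q,
\]
are symmetric, square to the identity and anticommute in pairs. Let $Q_0,\ldots,Q_J$ be positive semidefinite forms on $\R^q$, and write $Q_j=\sum_{i=1}^qv_{ji}^2$ with linear forms $v_{ji}$. Then
\begin{equation}
\Gamma(\theta)=\bigoplus_{j=0}^J\sum_{i=1}^qv_{ji}(\theta)\Sigma_i
\quad\text{satisfies}\quad
\Gamma(\theta)^2=\bigoplus_{j=0}^JQ_j(\theta)I_{2^q}.
\label{cliff}
\end{equation}
We write $\Gamma(\theta)=\sum_k\theta_k\Gamma_k$. The $\Gamma_k$ are symmetric, of order $D=(J+1)2^q$.

Take $Q_0$ to be the positive definite combination in the theorem. For $j\ge1$, let $Q_j=Q_0+\tau f_j$, with $\tau>0$ so small that these forms are positive definite. Multiply all the $Q_j$ by a small positive constant, so that the entries of each $\Gamma_k$ are at most $1/D$ in absolute value. On $\Theta$, the vectors $(s,Q_0,\ldots,Q_J)$ and $(s,f_1,\ldots,f_J)$ are Lipschitz functions of each other.

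Let $P$ be the cyclic shift of order four, and put $P_\pm=(P\pm P')/2$. Define
\[
V_k=P_+\otimes M_D+P_-\otimes\Gamma_k=\tfrac12P\otimes(M_D+\Gamma_k)+\tfrac12P'\otimes(M_D-\Gamma_k).
\]
This matrix is nonnegative with zero diagonal. It is doubly stochastic because $P_-$ has zero row and column sums. Since $P^4=I$, we have $P_+P_-=P_-P_+=0$, and hence
\[
H(\theta)=(I-sP_+\otimes M_D)^2+P_-'P_-\otimes\Gamma(\theta)^2 .
\]
The eigenvalues of $P_+$ are $1,-1,0,0$, and $P_-'P_-$ is the projection on its kernel. So $H(\theta)$ is diagonal in a fixed orthonormal basis, with eigenvalues $1$, $(1\pm s)^2$ and $1+Q_j(\theta)$ for $0\le j\le J$. Take $r\ge2$ and apply (\ref{GH2}). \qed

\section*{Appendix C: Proof of Theorem 3}

We first show that in each case there are weights of the form (\ref{layout}) carrying a chain of length $l$, where $2^l=\kappa$. Case (a) was done in Section 5.

\subsection*{The case (b)}

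Take $r=1$, $D=q2^q$ and $n_1=2D+1$. Let $\theta_0$ and the $u_j$ be as in Section 5. Form $\Gamma$ as in (\ref{cliff}) from forms $Q_0,\ldots,Q_{q-1}$ to be chosen. Let the columns of $O$ be an orthonormal basis of $\one^\perp$ in $\R^{n_1}$, and set
\[
V_k=\frac{\one\one'-I}{2D}+O\begin{pmatrix}0&\Gamma_k\\-\Gamma_k&0\end{pmatrix}O' .
\]
The second term is skew-symmetric and has zero row and column sums. Its spectral norm is $\max_jQ_j(e_k)^{1/2}$, where $e_k$ is the $k$th unit vector. So $V_k$ is doubly stochastic with zero diagonal, provided that
\begin{equation}
Q_j(e_k)\le(2D)^{-2}\quad\text{for all }j,k.
\label{small}
\end{equation}

In a fixed orthonormal basis, $H(\theta)$ is diagonal with eigenvalues $(1-s)^2$ and $\{1+s/(2D)\}^2+Q_j(\theta)$. Put $\vartheta=\theta/(1-s)$, $y=s/(1-s)$ and $g=1+1/(2D)$. The eigenvalues of $H(\theta)/(1-s)^2$ are $1$ and
\[
\mu_j=(1+gy)^2+Q_j(\vartheta),\qquad j=0,\ldots,q-1 .
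\]
The eigenvalue $1$ now plays the part of the last term in (\ref{GH}). The argument for (\ref{GH2}) thus gives $G_n(\theta,\tilde\theta)\asymp|\mu(\theta)-\mu(\tilde\theta)|^2$.

For $0<\tau\le1$, define the linearly independent forms
\[
R_{q-1}=s^2+\tau u_{q-1}^2,\qquad R_j=R_{q-1}+\tau(u_j^2-su_{j+1})\quad(1\le j\le q-2).
\]
Their sum is positive definite, because $|su_j|\le(s^2+u_j^2)/2$. Their span therefore has a basis $\bar R_1,\ldots,\bar R_{q-1}$ of positive definite forms. Let
\[
Q_0=(g^2+3g)\tau u_{q-1}^2,\qquad Q_j=Q_0+\bar R_j\quad(j\ge1).
\]
Choosing $\tau$ small and then scaling down the $\bar R_j$ ensures (\ref{small}). Since $Q_0(\vartheta)=(g^2+3g)\{R_{q-1}(\vartheta)-y^2\}$,
\[
\mu_0=1+g/3-3g(y-1/3)^2+(g^2+3g)R_{q-1}(\vartheta),\qquad \mu_j-\mu_0=\bar R_j(\vartheta).
\]
Thus $\mu$ is an invertible affine function of $R_1(\vartheta),\ldots,R_{q-1}(\vartheta)$ and $(y-1/3)^2$.

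At $\theta_0$ we have $y=1/3$. Take the coordinates $x_j=u_j/s$ for $j<q$, and $x_q=\{(3y)^{-2}-1\}/\tau$. Then
\begin{align*}
R_j(\vartheta)-R_{q-1}(\vartheta)&=\tau y^2(x_j^2-x_{j+1})\qquad(j\le q-2),\\
R_{q-1}(\vartheta)-1/9&=\tau y^2(x_{q-1}^2-x_q),\\
(y-1/3)^2&=\{\tau y^2/(y+1/3)\}^2x_q^2 .
\end{align*}
As $y$ is a smooth function of $x_q$, this is a chain of length $q$.

\subsection*{The case (c)}

Let $q=2l+2$ and $r\ge2$. Put
\[
E_i=\Sigma_i\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}\otimes I_2,\qquad
Z=I_{2^{q+1}}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The $E_i$ are skew-symmetric, anticommute in pairs and square to $-I$. The matrix $Z$ is symmetric, commutes with them and squares to $I$. Index the coordinates by strings of $q+2$ bits. Then $E_i$, $Z$ and $E_iZ$ are signed permutation matrices that flip the bits in $\{i,q+1\}$, $\{q+2\}$ and $\{i,q+1,q+2\}$, respectively. Their supports are therefore symmetric, pairwise disjoint and off the diagonal.

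For $0\le i\le l$, let $N_i=\bigoplus_{j=1}^lN_{ji}$, where
\[
N_{ji}=\begin{cases}E_{2i+1}(I+Z),& i=j,\\ E_{2i+1}+Z,& i=j+1,\\ E_{2i+1}+E_{2i+2},&\text{otherwise.}\end{cases}
\]
Each row and column of $N_i$ has exactly two nonzero entries, both in $\{-1,1\}$. Let $N_i^+$ and $N_i^-$ be its entrywise positive and negative parts, and define
\[
V_{2i+1}=\frac12\begin{pmatrix}N_i^+&N_i^-\\N_i^-&N_i^+\end{pmatrix},\qquad
V_{2i+2}=\frac12\begin{pmatrix}N_i^-&N_i^+\\N_i^+&N_i^-\end{pmatrix}.
\]
These matrices are doubly stochastic, with zero diagonals and disjoint supports. In (\ref{layout}), each site has exactly $2r$ neighbors of each order, all with weight $1/(2r)$.

Put $z_i=(\theta_{2i+1}+\theta_{2i+2})/2$, $x_i=(\theta_{2i+1}-\theta_{2i+2})/2$ and $x_{l+1}=0$. A fixed orthogonal change of basis takes $I-V(\theta)$ to the direct sum of
\[
U=I-\sum_iz_i(N_i^++N_i^-)\qquad\text{and}\qquad I-\sum_ix_iN_i .
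\]
For $\sum_k|\theta_k|\le1/2$, the matrix $U$ is symmetric with eigenvalues in $[1/2,3/2]$. With $\Delta=U-\tilde U$, we have $U^2-\tilde U^2=U\Delta+\Delta\tilde U$, and the inner product of this matrix with $\Delta$ is at least $\|\Delta\|_F^2$. Hence $\|U^2-\tilde U^2\|_F\asymp\|\Delta\|_F\asymp|z-\tilde z|$.

The $j$th block of the second summand is $I-x_{j+1}Z-B$, where $B$ is skew-symmetric and commutes with $Z$. By anticommutation, the corresponding block of $H(\theta)$ is
\[
(I-x_{j+1}Z)^2-B^2=\Big(1+2\sum_{i=0}^lx_i^2\Big)I+2(x_j^2-x_{j+1})Z .
\]
The matrices $I$ and $Z$ are orthogonal in the Frobenius inner product. Take $\theta_0=(1/4,0,\ldots,0)'$, and let $a$ be the deviation of $(z,\sum_ix_i^2)$ from its value at $\theta_0$. Since $x_0=1/8\ne0$ at $\theta_0$, the functions $(a,x_1,\ldots,x_l)$ are local coordinates. By (\ref{GH2}), the weights carry a chain of length $l$ with $\omega_j=1$.

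\subsection*{From a chain to the rates}

Let $\Theta$ be a sufficiently small closed ball centered at $\theta_0$. The map $T$ in (\ref{chain}) vanishes only at $\theta_0$, and the kernel of $DT(\theta_0)$ is the $x_1$ direction. By (\ref{GH}), $G_n$ converges, and $G\asymp G_n(\cdot,\theta_0)\asymp|T|^2$. This proves (B.4) with deficiency one.

For $|\alpha_0|<1/4$, conditions (A.1)--(A.4) follow from (\ref{layout}) and the Neumann series for $S^{-1}$. For $X=\one$,
\[
X'L'LX/(nm)=\{(1-s)^2+(m-1)(1-s-\alpha)^2\}/m
\]
has a positive limit, which gives (A.5). Condition (A.6) follows from (\ref{K1}) when $\theta\ne\theta_0$. When $\theta=\theta_0$, (\ref{K1}) and (\ref{K2}) together give $\K\ge cnm(\alpha-\alpha_0)^2$, which covers the remaining case.

For small $t\ge0$, let $\theta(t)$ be the point with $a=0$ and $x_j=t^{2^{j-1}}$ for $1\le j\le l$. Then $|\theta(t)-\theta_0|\asymp t$ and $T(\theta(t))=(0,\ldots,0,\omega_lt^\kappa)$. Let $\eta(t)$ be the corresponding parameter in Lemma 1(c). That lemma gives
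\begin{equation}
\K(\eta(t),\eta_0)\le C\delta^{-2}(t^{2\kappa}+\alpha_0^2t^2).
\label{arc}
\end{equation}

(i) Take $t=c_1\psi_\kappa$ with $c_1\le1$. The right side of (\ref{arc}) is at most $2Cc_1^2$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $\zeta$. Under $\eta_0$, a confidence set as in the theorem contains $\theta_0$ with probability at least $1-\zeta$, and contains $\theta(t)$ with probability at least $1-2\zeta$. This proves (i).

(ii) Let $\alpha_0=0$ and $t=(M\delta)^{1/\kappa}$, where $M$ is a large constant. Apply Lemma 1(d) with true parameter $\eta(t)$. There is $C_0$, free of $M$, such that the event
\[
\mathcal E=\{|T(\hat\theta)-T(\theta(t))|\le C_0\delta\}
\]
has $P_{\eta(t)}(\mathcal E)\ge1/2$ for large $n$. On $\mathcal E$, for large $M$, the coordinates of $\hat\theta$ satisfy $\hat x_l^2\ge cM\delta$ and $|\hat x_j^2-\hat x_{j+1}|\le C\delta$ for $j<l$. Since $\delta\to0$, downward induction gives $\hat x_j^2\ge|\hat x_{j+1}|/2$ and
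\[
|\hat x_j|\ge\tfrac12(cM\delta)^{1/2^{l-j+1}} .
\]
Fixing $M$ large enough, we get $|\hat\theta-\theta_0|\ge\delta^{1/\kappa}$ on $\mathcal E$. By the data processing inequality and (\ref{arc}),
\[
P_{\eta(t)}(\mathcal E)\log\{1/P_{\eta_0}(\mathcal E)\}\le\K(\eta(t),\eta_0)+\log2\le CM^2+\log2 .
\]
So $P_{\eta_0}(\mathcal E)$ is bounded away from zero.

(iii) Let $\Theta_+=\{\theta\in\Theta:x_1,\ldots,x_l\ge0\}$. It contains $\theta_0$ and $\theta(t)$. The lower bound follows from the two points in (i), with $\alpha_0=0$ and $\zeta=1/2$.

For the upper bound, let $\theta,\tilde\theta\in\Theta_+$ and $e=|T(\theta)-T(\tilde\theta)|$. We use $|x-\tilde x|^2\le|x^2-\tilde x^2|$ for $x,\tilde x\ge0$. The map $(a,x_l)\mapsto(a,\omega_l^{1/2}x_l)$ is a diffeomorphism near $0$, so $|a-\tilde a|+|x_l-\tilde x_l|\le Ce^{1/2}$. As the $\omega_j$ depend only on $(a,x_l)$, it follows from (\ref{chain}) that
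\[
|x_j-\tilde x_j|^2\le|x_{j+1}-\tilde x_{j+1}|+Ce^{1/2},\qquad j<l .
\]
Hence $|\theta-\tilde\theta|\le Ce^{1/\kappa}\le CG_n(\theta,\tilde\theta)^{1/(2\kappa)}$. With (\ref{profile}), this proves identification on $\Theta_+$. Lemma 1(d), applied with $\Theta_+$ in place of $\Theta$, gives the uniform rate of the restricted MLE. \qed

\end{document}
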